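# Dueling Bandits with Unknown Dependence Between Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a recommender system that serves a sequence of users through noisy pairwise comparisons and is charged weak regret. The utilities of its $N$ items are linear in $d$ covariates, but the covariates are not given. For a large population and $\log N\lesssim d\le N^{1/3}$, we show that the minimax regret per user over long sessions is $\sqrt{dN}/(2p-1)^2$ up to logarithmic factors, where each comparison is correct with probability at least $p$. This is the geometric mean of the rates for known covariates and for independent arms. The lower bound holds even without noise, and even if the complete rankings of all other users are revealed. The upper bound comes from a new algorithm, Comparing The Committee (CTC), which is also optimal for sessions too short to show every item. A variation of CTC needs no model of utility.

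## 1 Introduction

We study personalized recommendation from pairwise choices when the items are related in a way the system does not know. In each period the system offers two items and sees which one the user takes. Its regret is the utility of the user's favorite item minus that of the better item offered.

A news service is an example. A few traits of each source may explain most of its readers' tastes, but nobody has listed those traits, and a topic model fitted to the articles may miss them. The service would like to discover them from earlier readers, so that each new reader is served quickly.

Chen and Frazier [1] modeled dependence between arms through known covariates and a latent preference vector, and proved that regret can be bounded independently of the horizon. We keep their noise assumption and their regret, take utilities to be linear, and hide the covariates. With exact ratings, hiding the covariates would cost only a fixed amount, shared by all users. With comparisons, we show that every new user pays for it, although dependence remains very valuable.

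For long sessions and many users, the regret per user is as follows, in units of $(2p-1)^{-2}$.

| Known covariates | Unknown covariates | No dependence |
|---|---|---|
| $\tilde O(d)$ | $\tilde\Theta(\sqrt{dN})$ | $\tilde\Theta(N)$ |

The middle entry is our main result. For sessions of length $T$, it holds with $N$ replaced by $\min\{N,(2p-1)^2T\}$. The upper bound needs no link function, incoherence condition or distribution over users.

Section 2 reviews earlier work and Section 3 states the model. Section 4 defines CTC and Section 5 bounds its regret. Section 6 removes the linear model, and Section 7 proves the matching lower bound.

## 2 Related Work

Weak regret was introduced in [2]. For independent arms it can be made constant in the horizon and nearly linear in $N$ [3, 4]. The bound of [1] for known linear utilities grows like $N^{2d+2}$. Recent work on dueling bandits with many users [5, 6] shares information between users, but assumes observed arm features and a parametric choice model.

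Latent features are standard in preference completion. The papers [7, 8] learn a low-rank utility matrix from randomly sampled comparisons under logit models, and [9] learns rankings from ratings distorted by unknown monotone maps. These guarantees do not bound the regret of finding each user's best item. For low-rank bandits with numerical rewards, [10, 11] give regret bounds that depend on incoherence and conditioning. We know of no earlier bound in our model that is sublinear in $N$ per user, and of no lower bound separating known from unknown covariates as the population grows.

Several of our tools are borrowed. Our questionnaire adapts the inference argument of Kane, Lovett, Moran and Zhang [12], which [13] applies to optimization. Our committees are an online form of the stable lotteries of [14], which [15] uses to obtain optimal distortion in voting. Our lower bound shares with the distortion bound of [16] the idea of hiding which group has strong preferences. We also use the halving algorithm [17], an Exp4-type update [18], pivoting in a tournament [19] and a standard determinant argument [20]. The main new ingredients are a short description of the covariates in terms of predicted rankings, a way to train committees without sorting any user, and a low-dimensional hard instance.

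## 3 Problem Formulation

There are $N\ge2$ items and $K$ users. Item $x$ has covariates $A_x\in\mathbb R^d$, where $1\le d\le N$. User $k$ has preference vector $\theta_k$ and utility $f_k(x)=\theta_k\cdot A_x$. Each $f_k$ takes $N$ distinct values in $[0,1]$. The vectors are fixed in advance and otherwise arbitrary.

Users arrive one after another, and each stays for $T$ periods. In each period the system offers two items, which we call a duel. Conditionally on the past, the user chooses the better item with probability at least $p>1/2$. We write $\Delta=2p-1$. The system knows $N,K,T,d,p$, but neither the $A_x$ nor the $\theta_k$.

The gap of item $x$ for user $k$ is $g_k(x)=\max_y f_k(y)-f_k(x)$. The regret of a period is the smaller gap of the two items offered, and $R$ is the total over all users and periods. Throughout,
$$n=\min\{N,\Delta^2T\},$$
and $\tilde O$ hides only absolute constants and powers of $\log N$.

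## 4 Methods

CTC assigns a small random fraction of the users to a *panel*, which it uses to learn a distribution over candidate covariates. Every other user answers short questionnaires built from several candidates.

We assume $K\le2N^4$. For larger $K$, CTC restarts on batches of between $N^4$ and $2N^4$ users. Set
$$\ell=\lceil20\Delta^{-2}\ln N\rceil,\quad \tau=\min\{T,N\ell\},\quad h=\lceil\log_{4/3}N\rceil,\quad \nu=\lfloor\tau/(h\ell)\rfloor,$$
$$r=\lceil\sqrt{n/d}\,\rceil,\qquad \pi=\min\{1,\ d^2\sqrt{N/(Kn)}\}.$$
Let $s$ and then $m$ be the least positive integers with
$$2^s>(1+sN^9)^d,\qquad 2^m>(2mN^4+1)^s.$$
Both are $\tilde O(d)$. Let $b$ be the least odd integer above $8\ln N$, and let $\Gamma_G=\{0,1/G,\dots,1\}$.

**Definition 4.1.** A *test* of a pair is a majority vote over $\ell$ duels. A *scan* from $y$ starts with incumbent $y$ and makes passes $j=1,2,\dots$ through the items. In pass $j$, each item other than the incumbent duels it $j\ell$ times, and replaces it on winning more than half.

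**Definition 4.2.** A *feature map* is a function $\phi:[N]\to\Gamma_G^s$ with $G\le N^4$. A function $f$ is *$\delta$-linear* in $\phi$ if $\|f-c\cdot\phi\|_\infty\le\delta$ for some $c\in\mathbb R^s$. Given a ranking, a chain $x_1\succ\dots\succ x_i$ with $1\le i\le m$ *clears* $x$ if
$$\phi(x)=\phi(x_1)-\sum_{j<i}\beta_j\big(\phi(x_j)-\phi(x_{j+1})\big)\quad\text{for some }\beta_j\in\{0,1,2\}.$$

The *questionnaire* $Q(\phi)$ starts with all items active. In each round it draws $2m$ active items independently and uniformly, sorts them, and deactivates every item cleared by a chain in this sample. It stops after $\lceil2\log_2N\rceil$ rounds, or when no item is active, and returns the best item drawn. Let $D=\tilde O(d)$ bound both the number of items it draws and the number of comparisons it makes.

Sessions may be too short to sort a panel user, so we predict her ranking. For this we extend the cells of [1] to several users.

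**Definition 4.3.** A *cell of length $j$* is a sequence of $j$ rankings produced by some $A_1,\dots,A_N,\theta_1,\dots,\theta_j\in\mathbb R^d$. It predicts these rankings for the first $j$ panel users, and a fixed ranking for later ones. If $M_j$ is the number of cells of length $j\le K$, each has weight $1/(KM_j)$.

For the current panel user, orient every pair of items by a weighted majority of the remaining cells. Build a binary tree by pivoting. Among $q$ items, choose one that beats at most $3q/4$ of them and loses to at most $3q/4$. Put those that beat it on its left and the others on its right, and recurse.

The left-to-right order of this tree is a ranking, called a *snapshot*. An item is *placed* if the majority is correct on every pair formed by it and one of its ancestors. Otherwise it is *misplaced*. To *probe* an item is to test it against all its ancestors and delete the cells that disagree with a result. Snapshot $(k,i)$ is the one computed just before the $i$th probe of user $k$.

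Candidate covariates are described in terms of earlier snapshots.

**Definition 4.4.** Let $G\le N^4$ be a power of two. A *staircase* is a nonincreasing map $[N]\to\Gamma_G$. A *frame* consists of:

- $s$ triples $(k_a,i_a,S_a)$, with $k_a\in[K]$, $i_a\in[\nu]$ and $S_a$ a staircase;
- an $s\times s$ matrix $C$ whose entries are multiples of $1/(sG)$ in $[-1,1]$.

For user $k$, the frame maps $x$ to $C\psi(x)$. If $k_a<k$ is a panel user, $\psi_a(x)$ is the value of $S_a$ at the position of $x$ in snapshot $(k_a,i_a)$. Otherwise $\psi_a(x)=0$.

A *guide* $e$ of resolution $G$ is a list of $b$ frames. Its feature map $\phi_{e,k}$ is the coordinatewise median of their outputs, rounded to the nearest point of $\Gamma_G^s$.

Let $\mu_1$ be the distribution that picks a resolution uniformly, and then a guide of that resolution uniformly. There are at most $(N+1)^G$ staircases, so guides of resolution $G$ satisfy
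$$\ln(1/\mu_1(e))\le H_G,\qquad H_G=\tilde O(d(G+d)).\tag{1}$$

CTC keeps two weight vectors, and a bar denotes normalization. The vector $\mu$ is indexed by guides and starts at $\mu_1$. The vector $w$ is indexed by guides and items. It starts at $w_1(e)=\mu_1(e)/2$ for guides and $w_1(x)=1/(2N)$ for items.

A *committee* for user $k$ draws $r$ guides independently from $\bar\mu$, runs $Q(\phi_{e,k})$ for each, and returns the best of the $r$ outputs. The first run that produced this output is the *winner*. We can *simulate* a questionnaire or a committee, at no regret, by reading its answers from a snapshot. For snapshot $(k,i)$, define:

- $q_e$, the law of a uniformly chosen item among those drawn by a simulated run of $Q(\phi_{e,k})$;
- $q_*$, the same law for the winner of a simulated committee;
- $q_x$, the point mass at item $x$;
- $a_{k,i}(e)$, the probability that a simulated run of $Q(\phi_{e,k})$ returns an item strictly ahead, in the snapshot, of the output of an independent simulated committee.

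**Algorithm 1: Comparing The Committee (CTC)**

For $k=1,\dots,K$:

- **Step 1:** Put user $k$ on the panel with probability $\pi$, independently of the past.
- **Step 2:** If she is not on the panel, run a committee, using tests for its comparisons. Let $y$ be its output and go to Step 5.
- **Step 3:** For $i=1,\dots,\nu$, compute snapshot $(k,i)$ and probe an item $X$ drawn from
$$P=\tfrac13\Big(\mathrm{Uniform}[N]+\sum_e\bar w(e)q_e+q_*\Big).$$
If $X$ is found misplaced, multiply each $w(e)$ by $1+q_e(X)/(3NP(X))$. In this step $e$ ranges over guides and items.
- **Step 4:** Multiply each $\mu(e)$ by $1+a_k(e)$, where $a_k(e)=\frac1\nu\sum_ia_{k,i}(e)$. Let $y$ be any item.
- **Step 5:** Scan from $y$ until the user leaves.

If $\nu=0$, or if a wrong test has deleted every cell, CTC simply scans from an arbitrary item. Step 3 takes at most $\tau\le T$ periods. Step 2 may be cut short by the end of a session, which does not affect later users.

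## 5 Theoretical Results

In this section we bound the regret of CTC. We show that some guide with a short description gives accurate covariates for most panel users. Comparisons cannot reveal which guide this is. They do, however, let us ensure that *no* guide often beats the committee, and that is enough.

The first three lemmas are proved in the supplement.

**Lemma 1.** Conditionally on the past, a test errs with probability at most $N^{-10}$, and a scan from $y$ has expected regret at most $\tau g_k(y)+\ell$.

**Lemma 2.** If $f_k$ is $\delta$-linear in $\phi$ and all answers are correct, then $Q(\phi)$ returns an item with gap at most $4m\delta$ with probability at least $1-1/N$.

Lemmas 3–6 concern the *ideal run*, in which every test is correct. Let $\mathcal P$ be the panel and $K'=|\mathcal P|$. Let $F$ be the number of probes that find a misplaced item.

**Lemma 3.** The pivots exist, and every item has at most $h$ ancestors. The placed items of a snapshot appear in their true order. Moreover, $F=\tilde O(d(K'+N))$.

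At a given probe, write $\mathcal M$ for the set of misplaced items. The next lemma holds for all guides at once, so we may later choose a guide with hindsight.

**Lemma 4.** There is a random variable $\Xi\ge0$ with $E[\Xi]=\tilde O(d(\pi K+N))$ such that, for every guide or item $e$,
$$\sum_{\text{probes}}q_e(\mathcal M)\le\Xi+12N\ln\frac1{w_1(e)},\qquad \sum_{\text{probes}}q_*(\mathcal M)\le\Xi .$$

**Proof.** At each probe let $Y_e=\mathbb 1\{X\in\mathcal M\}\,q_e(X)/(3NP(X))$. Then $Y_e\in[0,1]$, and its conditional mean is $q_e(\mathcal M)/(3N)$. Since $1/(1+y)\le1-y/2$ on $[0,1]$, the partial products of
$$Z(e)=\prod_{\text{probes}}\frac{\exp\big(q_e(\mathcal M)/(6N)\big)}{1+Y_e}$$
form a supermartingale. Hence $Z=\sum_ew_1(e)Z(e)$ has mean at most 1.

Because $\sum_e\bar w(e)q_e\le3P$, a probe multiplies the total weight of $w$ by at most $1+\mathbb 1\{X\in\mathcal M\}/N$. Thus $w_1(e)\prod(1+Y_e)\le\exp(F/N)$. Together with $w_1(e)Z(e)\le Z$, this gives
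$$\frac1{6N}\sum_{\text{probes}}q_e(\mathcal M)\le\ln Z+\frac FN+2\ln\frac1{w_1(e)}.$$
Also $q_*\le3P$, so $E[\sum q_*(\mathcal M)]\le3E[F]$. Take $\Xi=6NZ+6F+\sum q_*(\mathcal M)$, and apply Lemma 3 with $E[K']=\pi K$. ∎

**Lemma 5.** Every guide $e$ satisfies $\sum_{k\in\mathcal P}a_k(e)\le2K'/r+2\ln(1/\mu_1(e))$.

**Proof.** If $e$ is drawn from $\bar\mu$, its simulated output and the $r$ outputs in a simulated committee are independent and identically distributed. At most one of them is strictly ahead of all the others. So $\sum_e\bar\mu(e)a_k(e)\le1/(r+1)$, and the final total weight of $\mu$ is at most $\exp(K'/r)$. The final weight of $e$ is at least $\mu_1(e)\exp(\frac12\sum_ka_k(e))$. Comparing the two proves the claim. ∎

We now construct the accurate guide. A staircase can turn a snapshot into approximate utilities on its placed items. The difficulty is that every snapshot may have misplaced items, and these may be the favorites of later users. We repair them by expressing the same utility vector in many disjoint ways.

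**Lemma 6.** Suppose each item is misplaced in at most $B$ snapshots. For every resolution $G$ there is a guide $e$ such that $f_k$ is $(5s/G)$-linear in $\phi_{e,k}$ for all but at most $s(4B/\nu+2)$ panel users $k$.

**Proof.** Say that a list $v_1,\dots,v_j$ *spans* $v$ if $\|v-\sum_ac_av_a\|_\infty\le N^{-4}$ for some $c$ with $\|c\|_2\le1$. Section 9.4 proves the following fact.

> $(*)$ A sequence of vectors in $[0,1]^N$ that lies in a subspace of dimension at most $d$, and has no term spanned by its predecessors, has fewer than $s$ terms.

Let $J=\lfloor4B/\nu\rfloor+1$, and start with $J+1$ empty lists. Go through the panel in order of arrival, appending $f_k$ to the first list that does not span it. Call $k$ *covered* if every list spans $f_k$. By $(*)$, at most $(J+1)s$ panel users are not covered. Let $v_1,v_2,\dots$ be the members of the last list.

For $\lambda\in[J]$ and $i\in[\nu]$, build a frame as follows. For each user $k$ in list $\lambda$, include the triple $(k,i,S)$. Here $S(j)$ is the largest value of $\lfloor Gf_k(x)\rfloor/G$ over placed items $x$ at position $j$ or later in snapshot $(k,i)$, and is 0 if there are none. By Lemma 3, the value of $S$ at the position of a placed item $x$ is within $1/G$ of $f_k(x)$.

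When $v_j$ was appended to the last list, list $\lambda$ spanned it. Put the corresponding coefficients in row $j$ of $C$, rounded toward zero to multiples of $1/(sG)$. All other entries are zero, and unused triples are arbitrary. Row $j$ involves only users who arrived before $v_j$.

Call the frame *good for $x$* if $x$ is placed in snapshot $(k,i)$ for every $k$ in list $\lambda$. In that case, for all users arriving after $v_j$, coordinate $j$ of the frame's output at $x$ differs from $v_j(x)$ by at most
$$N^{-4}+1/G+\sqrt s/G\le3\sqrt s/G .$$

Choose $(\lambda,i)$ uniformly. The lists contain disjoint sets of users, so the frame fails to be good for a given $x$ with probability at most $B/(J\nu)\le1/4$. Among $b$ independent choices, at least half fail with probability at most $\exp(-b/8)<1/N$. Hence some list $e$ of $b$ frames has a good majority for every item. After the median and the rounding, coordinate $j$ of $\phi_{e,k}$ is within $4\sqrt s/G$ of $v_j$ at every item, whenever $k$ arrives after $v_j$.

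If $k$ is covered, then $f_k$ is spanned by those $v_j$ that arrived before $k$. So it is $\delta$-linear in $\phi_{e,k}$ with $\delta=N^{-4}+\sqrt s\cdot4\sqrt s/G\le5s/G$. ∎

Combining these lemmas gives the upper bound.

**Theorem 7.** For all covariates and preference vectors, CTC satisfies
$$E[R]=\tilde O\!\left(\frac{K\sqrt{dn}+d^2\sqrt{KNn}+d^2K}{\Delta^2}\right).$$
In particular, if $K\ge d^3N$ and $n\ge d^3$, the expected regret per user is $\tilde O(\sqrt{dn}/\Delta^2)$.

**Proof.** On a batch of at least $N^4$ users, the second term is at most the first. So it suffices to treat $K\le2N^4$. If $\nu=0$ or $\pi=1$, the bound $E[R]\le K(2\tau+\ell)$ already proves the claim. Assume $\nu\ge1$ and $\pi<1$.

Consider the ideal run. Let $y_k$ be the output of a correctly answered committee for user $k$, which we define even if she joins the panel. Let $\rho_k(\gamma)$ be the probability that $g_k(y_k)>\gamma$, given the state when she arrives. Step 1 is independent of this state, so
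$$\pi\,E\sum_{k=1}^K\rho_k(\gamma)=E\sum_{k\in\mathcal P}\rho_k(\gamma).\tag{2}$$

Fix $G$ and let $\gamma_G=20ms/G$. Lemma 4, applied to items, lets us use Lemma 6 with $B=\Xi+12N\ln(2N)$. Let $e$ be the resulting guide, and let $k$ be a panel user for whom it is accurate. We claim that at each probe $i$ of this user,
$$\rho_k(\gamma_G)\le1/N+Dq_e(\mathcal M)+Dq_*(\mathcal M)+a_{k,i}(e).\tag{3}$$

To see this, execute $Q(\phi_{e,k})$ and an independent committee twice with the same random choices, once with true answers and once with snapshot $(k,i)$. A simulated questionnaire that draws only placed items receives only true answers, so it coincides with its true run. The four terms in (3) bound the probabilities of the following four events, the first by Lemma 2.

1. The true run of $e$ returns an item with gap above $\gamma_G$.
2. The simulated run of $e$ draws a misplaced item.
3. The winner of the simulated committee draws a misplaced item.
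4. The simulated output of $e$ is strictly ahead of that winner's output.

Suppose none occurs. Then both simulated outputs are placed and equal the corresponding true outputs, and the winner's output is at least as good as that of $e$. Thus $g_k(y_k)\le\gamma_G$, which proves (3).

Average (3) over $i$ and sum over the panel, using $\rho_k\le1$ for the exceptional users. Lemmas 4–6 give
$$\sum_{k\in\mathcal P}\rho_k(\gamma_G)\le s\Big(\frac{4B}\nu+2\Big)+\frac{K'}N+\frac D\nu\big(2\Xi+12N(H_G+1)\big)+\frac{2K'}r+2H_G .$$
Since $r,\nu\le N$, equation (2) yields
$$E\sum_{k=1}^K\rho_k(\gamma_G)=\tilde O\Big(\frac Kr+\frac{d^2K}\nu+\frac{dNH_G}{\pi\nu}\Big).\tag{4}$$

The numbers $\gamma_G$ decrease by factors of two from $\gamma_1>1$ to $\gamma_{\min}=\tilde O(N^{-2})$. So every $g\in[0,1]$ satisfies
$$g\le\gamma_{\min}+\sum_{G:\gamma_G<1}2\gamma_G\mathbb 1\{g>\gamma_G\}.$$
For $\gamma_G<1$, equation (1) gives $\gamma_GH_G=\tilde O(d^3)$. Therefore (4) implies
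$$E\sum_{k=1}^Kg_k(y_k)=\tilde O\Big(\frac Kr+\frac{d^2K}\nu+\frac{d^4N}{\pi\nu}\Big).\tag{5}$$

The real run makes $\tilde O(N^5)$ tests in Steps 2 and 3. By Lemma 1, these steps agree with the ideal run except with probability $\tilde O(N^{-5})$. A panel user costs at most $2\tau+\ell$ in expectation. Any other user costs at most $r(D+1)\ell$ before her scan. Hence
$$E[R]\le2\pi K\tau+K\ell\big(r(D+1)+1\big)+\tau\,E\sum_kg_k(y_k)+\tilde O(K\tau N^{-5}).$$
Now use (5), $\tau\le n\ell$ and $\tau\le2h\nu\ell$:
$$E[R]=\ell\cdot\tilde O\Big(\pi Kn+Krd+\frac{Kn}r+d^2K+\frac{d^4N}\pi\Big).$$
Substituting $r$ and $\pi$ completes the proof. ∎

We close this section with the two benchmarks used in the introduction.

*Known covariates.* By $(*)$, fewer than $s$ vectors span every admissible utility vector. Rounding them to $\Gamma_{N^4}$ gives a feature map in which each $f_k$ is $(1+\sqrt s)N^{-4}$-linear. By Lemmas 1 and 2, one questionnaire followed by a scan costs $\tilde O(d/\Delta^2)$ per user.

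*Exact ratings.* Suppose offered items reveal their utilities and $T\ge N+d$. Keep the linear span of the earlier users' utility vectors. Have a new user rate at most $d$ items that determine a vector in this span. Then offer its best item alongside each item in turn, and afterwards offer the true best. The prediction fails only when the span grows, so the total regret is at most $d(K+N)$.

## 6 Model-Free CTC

Lemma 5 does not use linearity. For long sessions, this lets us exploit any dependence that admits a short questionnaire, without knowing what form it takes.

Let the $f_k$ be arbitrary functions with distinct values in $[0,1]$, and fix $1\le D_0\le N$. Model-Free CTC uses as guides all deterministic comparison trees of depth $D_0$ with items at the leaves, and takes $\mu_1$ uniform. In Step 3 it merge-sorts the panel user with tests, and uses the result as her only snapshot. Its parameters are $r=\lceil\sqrt{N/D_0}\rceil$ and $\pi=\min\{1,\sqrt{2^{D_0}/K}\}$.

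**Theorem 8.** Suppose $T\ge\ell N\lceil\log_2N\rceil$. Suppose some tree of depth $D_0$, when answered correctly, returns items with average gap at most $\varepsilon$ over the $K$ users. Then Model-Free CTC satisfies
$$\frac{E[R]}K=\tilde O\!\left(\frac{\sqrt{D_0N}+N\varepsilon+N\sqrt{2^{D_0}/K}}{\Delta^2}\right).$$

**Proof.** The case $\pi=1$ is immediate, so assume $\pi<1$. Let $e$ be that tree. Then $\ln(1/\mu_1(e))\le H:=3\cdot2^{D_0}\ln N$.

Given the state when user $k$ arrives, let $\alpha_k$ be the probability that $e$ strictly beats a committee under her true ranking. A sort is correct with probability at least $1/2$, and then $a_k(e)=\alpha_k$. Lemma 5 holds for arbitrary snapshots, so
$$\frac\pi2\,E\sum_k\alpha_k\le\frac{2\pi K}r+2H .$$
The expected total gap of correctly answered committees is at most $K\varepsilon+E\sum_k\alpha_k$. Wrong tests add $O(KN^{-9})$. By Lemma 1,
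$$E[R]=\ell\cdot\tilde O\big(\pi KN+KrD_0+N(K\varepsilon+K/r+H/\pi)\big),$$
which is the stated bound. ∎

## 7 Lower Bound

We now show that the leading term of Theorem 7 cannot be improved. In our instance the items form blocks, and a user may have a hidden favorite in one of them. Comparing items within a block helps locate this favorite, but is costly for users who have none. Only a few blocks contain favorites worth finding, and the rankings do not reveal which.

**Lemma 9.** Let $N\ge384$ and $\gamma\in(0,1/4]$. Suppose $\mathbb R^{d_0}$ contains $N$ unit vectors with pairwise inner products below $1-2\gamma$. Let $\kappa$ be an integer with $1\le\kappa\le\gamma n$ and $(\kappa+1)(d_0+1)+5\le d$. Then every algorithm has
$$E[R]\ge cK\sqrt{\kappa\gamma n}/\Delta^2$$
on some instance, where $c>0$ is absolute. This holds even if, when serving a user, the algorithm knows the rankings of all other users.

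**Proof.** *Rankings.* Let $L=\lceil\sqrt{\kappa\gamma n}\rceil$ and $S=\lfloor(N-1)/L\rfloor$. Then $\kappa\le L\le N/2$ and $LS\ge N/2$. There is one *safe* item, and there are blocks $i=1,\dots,L$ of items $(i,a)$, $a\in[S]$. Any remaining items $(0,a)$ form block 0.

Take $S$ of the given vectors, $v_1,\dots,v_S$. After a small perturbation, the numbers $v_u\cdot v_a$, $a\in[S]$, are distinct for each $u$. Put $v_{(i,a)}=v_a$ for $i\ge1$ and $v_{(0,a)}=0$.

A *null* user ranks the safe item first, followed by blocks $L,L-1,\dots,0$, each in order of increasing $a$. A user of *type* $(j,u)\in[L]\times[S]$ differs in two ways. Item $(j,u)$ moves to the very top, and the rest of block $j$ is reordered by decreasing $v_u\cdot v_a$.

*Utilities.* Fix $\mathcal J\subseteq[L]$ of size $\kappa$. We realize these rankings with values in $[-4,4]$, always giving the safe item value 0. For the null user, all other items get values in $(-4,-3)$, in the required order.

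For type $(j,u)$ with $j\in\mathcal J$, give $(j,a)$ the value $v_u\cdot v_a-1+\gamma$. This is $\gamma$ for $a=u$ and lies in $[-2,-\gamma]$ otherwise. Give the blocks $i>j$ values in $(-\gamma,0)$ and the blocks $i<j$ values in $(-4,-3)$, in the required order and independently of $u$. For each $j\in\mathcal J$, these utility vectors span at most $d_0+1$ dimensions.

For type $(j,u)$ with $j\notin\mathcal J$, let $\zeta=\gamma/(3+3N^3)$ and give $(i,a)$ the value
$$\zeta^{i+1}\big[v_u\cdot v_{(i,a)}-1+\gamma-3a(i-j)^2\big].\tag{6}$$
The bracket equals $\gamma$ at $(j,u)$ and lies in $[-2-3N^3,-\gamma]$ elsewhere. So the choice of $\zeta$ orders the blocks correctly. Within a block $i\ne j$ the bracket strictly decreases in $a$, and within block $j$ it follows $v_u\cdot v_a$. Thus (6) gives the required ranking.

All the vectors (6), over all $j$ and $u$, lie in the span of $d_0+4$ functions of $(i,a)$. These are the coordinates of $\zeta^iv_{(i,a)}$, together with $\zeta^i$, $\zeta^ia$, $\zeta^iai$ and $\zeta^iai^2$.

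Finally, apply $z\mapsto(z+4)/8$ to all values. The utilities now lie in $[0,1]$ and span at most
$$1+\kappa(d_0+1)+(d_0+4)+1\le d$$
dimensions. A basis of this span provides the covariates.

*Regret.* Draw $\mathcal J$ uniformly. Independently, make each user null with probability $1/2$, and otherwise of a uniform type. Let each duel be correct with probability exactly $p$, independently.

Feedback depends only on rankings, and rankings do not depend on $\mathcal J$. So everything known about the other users is independent of $\mathcal J$ and of the current user's type. We may treat it as internal randomness and consider a single user.

Consider her first $t_0=\min\{T,\lfloor LS/(192\Delta^2)\rfloor\}$ periods, noting that $t_0\ge n/(768\Delta^2)$. Let $U_j$ count the duels inside block $j$, and let $V_{j,u}$ count those involving $(j,u)$. Write $E_0$ for expectation under the null user, for whom a duel inside a block costs at least $3/8$. If $E_0\sum_{j=1}^LU_j>L/(192\Delta^2)$, the expected regret is $\Omega(L/\Delta^2)$ and we are done.

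Otherwise, since $\sum_{j,u}V_{j,u}\le2t_0$, the quantity $W_{j,u}=E_0[U_j+V_{j,u}]$ has average at most $1/(64\Delta^2)$ over $(j,u)$. The null user and type $(j,u)$ can differ only on duels counted by $U_j+V_{j,u}$. We claim that the total variation distance between their transcripts is at most $2\Delta\sqrt{W_{j,u}}$.

- If $\Delta\le1/2$, each such duel contributes at most $\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2$ to the Kullback–Leibler divergence, and Pinsker's inequality applies.
- If $\Delta>1/2$, couple the transcripts until the first such duel. The distance is at most $\min\{1,W_{j,u}\}\le2\Delta\sqrt{W_{j,u}}$.

By Jensen's inequality the average distance is at most $1/4$. Averaged over types, the expected fraction of these periods that offer the favorite is therefore at most $2/(LS)+1/4\le1/2$. Each remaining period costs at least $\gamma/8$ when $j\in\mathcal J$. This event has probability $\kappa/L$, independently of the type and the transcript. The user's expected regret is thus at least
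$$\frac12\cdot\frac\kappa L\cdot\frac\gamma8\cdot\frac{t_0}2=\Omega\Big(\frac{\sqrt{\kappa\gamma n}}{\Delta^2}\Big).$$
Sum over users and fix an instance whose regret is at least the average. ∎

**Theorem 10.** The following hold for every $K$ and every $p\in(1/2,1]$.

(a) There are absolute constants $c,C>0$ such that, if $C\ln N\le d\le n$, every algorithm has
$$E[R]\ge\frac{cK}{\Delta^2}\sqrt{\frac{dn}{\ln N}}$$
on some instance. If also $K\ge d^3N$ and $n\ge d^3$, the minimax regret is $\tilde\Theta(K\sqrt{dn}/\Delta^2)$.

(b) For fixed $d\ge15$, sufficiently large $N$ and $T\ge N/\Delta^2$, every algorithm has $E[R]\ge c_dKN^{1/2-2/(d-10)}/\Delta^2$ on some instance, where $c_d>0$ depends only on $d$.

**Proof.** For (a), random sign vectors give $N$ unit vectors with pairwise inner products below $1/2$ in dimension $d_0=O(\log N)$, and we take $d_0\ge3$. Apply Lemma 9 with $\gamma=1/4$ and $\kappa=\lfloor(d-5)/(d_0+1)\rfloor-1$. For $C$ large we have $N\ge384$, $1\le\kappa\le n/4$ and $\kappa=\Omega(d/\log N)$. The matching upper bound is Theorem 7.

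For (b), take $\kappa=1$ and $d_0=\lfloor(d-7)/2\rfloor\ge4$. A maximal separated subset of the sphere supplies the vectors, with $\gamma$ of order $N^{-2/(d_0-1)}$. Then $\gamma N\ge1$ for large $N$, and $d_0-1\ge(d-10)/2$ gives the exponent. ∎

Part (b) shows that the separation appears already in constant dimension. There the regret per user is polylogarithmic in $N$ with the covariates, and polynomial in $N$ without them.

## 8 Conclusion

We have determined, up to logarithmic factors, the minimax weak regret for a large population when the dependence between arms is unknown. Dependence lowers the cost per user from $N$ to $\sqrt{dN}$. No amount of comparison data from other users lowers it further, whereas known covariates or exact ratings bring it down to $d$.

These results concern information, and CTC takes exponential time. We have not determined the optimal regret for $K<d^3N$, and our upper bound assumes that sessions do not overlap.

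## 9 Supplement

### 9.1 Proof of Lemma 1

By the Azuma–Hoeffding inequality, the better item wins at most half of $j\ell$ duels with probability at most $\exp(-j\ell\Delta^2/2)\le N^{-10j}$. Taking $j=1$ gives the first claim.

Call a pass *clean* if all its replacement decisions are correct. Pass $j$ lasts at most $jN\ell$ periods, and fails to be clean with probability at most $N^{1-10j}$. A clean first pass costs at most $\tau g_k(y)$. A clean pass ends with the best item, so pass $j+1$ costs nothing if passes $j$ and $j+1$ are both clean. Charge passes $j$ and $j+1$ in full to any failure in pass $j$. The expected regret is then at most
$$\tau g_k(y)+\sum_{j\ge1}N^{1-10j}(2j+1)N\ell\le\tau g_k(y)+\ell.\qquad∎$$

### 9.2 Proof of Lemma 2

The argument follows [12]. Take $m+1$ distinct items $x_1\succ\dots\succ x_{m+1}$, and let $z_j=\phi(x_j)-\phi(x_{j+1})$. The $2^m$ subset sums of the $z_j$ take at most $(2mG+1)^s<2^m$ values. Hence $\sum_j\alpha_jz_j=0$ for some nonzero $\alpha\in\{-1,0,1\}^m$. Let $\alpha_i$ be its last nonzero entry, which we may take to be $-1$. Then
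$$\phi(x_{i+1})=\phi(x_1)-\sum_{j<i}(1+\alpha_j)z_j,$$
so the chain $x_1,\dots,x_i$ clears $x_{i+1}$. Also, a repeated item is cleared by its other copy.

It follows that among any $2m+1$ draws, at most $m$ are not cleared by a chain from the others. By exchangeability, a uniform active item survives a round with probability at most $m/(2m+1)<1/2$. The expected number of items still active at the end is therefore at most $1/N$.

If a chain $x_1,\dots,x_i$ clears $x$, then $\delta$-linearity gives
$$f_k(x)\le f_k(x_1)+2\delta-\sum_{j<i}\beta_j\big(f_k(x_j)-f_k(x_{j+1})-2\delta\big)\le f_k(x_1)+4m\delta .$$
The returned item is at least as good as $x_1$. When no item remains active, apply this inequality to the user's favorite. ∎

### 9.3 Proof of Lemma 3

Suppose $j\ge1$ of $q$ items each beat more than $3q/4$ items. Each of them loses to fewer than $q/4-1$ items, while one of them loses to at least $(j-1)/2$ of the others. So $j<q/2$. Likewise, fewer than $q/2$ items lose to more than $3q/4$. Hence a pivot exists, and the depth is at most $\log_{4/3}N$.

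Let $x$ precede $y$ in a snapshot, with both placed, and let $z$ be their lowest common ancestor. If $z\in\{x,y\}$, their order is correct by definition. Otherwise $f_k(x)>f_k(z)>f_k(y)$.

For the last claim, assume $K'\ge1$. A probe that finds a misplaced item deletes at least half of the remaining weight. The cell formed by the true rankings of the panel is never deleted, so $F\le\log_2(KM_{K'})$.

Warren's theorem [21] states that $q\ge v$ real polynomials of degree at most 2 in $v$ variables have at most $(8\mathrm eq/v)^v$ sign patterns in $\{-1,+1\}^q$. For $q<v$ there are at most $2^v$ patterns. Cells of length $j$ are sign patterns of the $j\binom N2$ polynomials $\theta_k\cdot(A_x-A_y)$ in $d(j+N)$ variables. Since $K\le2N^4$, we obtain $F=O(d(K'+N)\log N)$. ∎

### 9.4 Proof of $(*)$

Work in the given subspace, and let $V_j=N^{-8}I+\sum_{a\le j}v_av_a^\top$. Suppose $v^\top V_j^{-1}v\le1$. Put $z=V_j^{-1}v$ and $c_a=v_a\cdot z$. Then
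$$v-\sum_ac_av_a=N^{-8}z,\qquad \|c\|_2^2+N^{-8}\|z\|_2^2=z^\top V_jz\le1,$$
so $v_1,\dots,v_j$ span $v$.

Each term that is not spanned therefore at least doubles $\det V_j$. On the other hand, $\|v_a\|_2^2\le N$ gives $\det V_j\le(1+jN^9)^d\det V_0$. A sequence with $s$ such terms would give $2^s\le(1+sN^9)^d$, contrary to the definition of $s$. ∎
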